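# BI Has No Decidable Extension That Is Conservative over Multiplicative Linear Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** BI combines two decidable logics, intuitionistic logic IL and multiplicative intuitionistic linear logic MILL, and it was recently shown to be undecidable. We prove that decidability cannot be restored by strengthening BI while leaving MILL intact. Every decidable extension of BI that is closed under substitution and modus ponens proves multiplicative formulas which are unprovable in MILL, even with contraction. The same holds for extensions of the positive relevant logic with fusion and unit. For extensions of intuitionistic linear logic it holds with respect to MILL without contraction. Computing an extension of BI that is conservative over IL and MILL is exactly as hard as computing a completion of Peano arithmetic.

## 1 Introduction

The logic of bunched implications BI [19, 21] puts IL and MILL under one entailment relation, and adds no theorem to either. Both components are decidable, and much work went into finding a terminating proof search for the combination. Arisaka [1] identified an obstacle: whole bunches have to be duplicated, since contraction on formulas is not enough. Galatos, Jipsen, Knudstorp and Ramanayake [7] have now proved BI undecidable. We show that the same is true of every extension of BI with the same multiplicative fragment.

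### 1.1 Logic BI and its extensions

BI has the connectives $\top,\bot,\wedge,\vee,\supset$ of IL and the connectives $I,*,\multimap$ of MILL. We write $\multimap$ for the magic wand, because it will also serve as the implication of relevant and linear logic.

Entailment in BI is the least preorder that obeys both the laws of Heyting algebras and those of commutative residuated monoids. So any entailment relation that obeys both sets of laws contains that of BI. It may contain more, and still add no theorem in the language of IL or of MILL. The axiom $\neg\neg I$ gives an example (Observation 1). We call such logics *conservative combinations*.

### 1.2 Research problems and contributions

Arisaka's study begins from the conservativity of BI and from the interaction of its two halves, and it asks how the resulting contraction can be controlled. Since BI itself is undecidable, it is natural to let the interaction vary.

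> Can further laws connecting the additives with the multiplicatives make the logic decidable, without changing IL or MILL?

Extra laws can certainly restore decidability. Multiplicative weakening does so [6], and so does the identification of $*$ with $\wedge$. But both change the multiplicative fragment. We prove that such a change is unavoidable. Throughout, extensions are assumed to be closed under substitution and modus ponens. They may have new connectives, and they need not be axiomatisable.

1. There are multiplicative formulas $\theta_1,\theta_2,\dots$, unprovable in MILL even with contraction, such that every decidable extension of BI or of the relevant logic $\mathrm R^+$ proves all but finitely many of them (Theorem 1).
2. Among MILL and its extensions by contraction, by weakening, or by both, exactly those with weakening have a decidable conservative combination with IL (Corollary 1).
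3. An oracle computes a conservative combination of IL and MILL if and only if it computes a completion of Peano arithmetic. No maximal conservative combination is recursively enumerable (Corollary 2).
4. Every decidable extension of BI, or of intuitionistic linear logic with additives and $!$, proves formulas built from $\multimap$ alone that are unprovable in MILL (Theorem 2).

The usual way to show that an encoding of machines is faithful is to build a countermodel. Here we are given no particular model of the logic, only that certain multiplicative formulas are unprovable in it. We therefore replace the countermodel by a substitution, which turns the formula of a rejecting machine into a formula entailing $\theta_N$. For this we need a multiplicative formula that behaves like a disjunction of all the ways in which a simulation can go wrong. We obtain it from a Petri net.

### 1.3 Structure of the remaining sections

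Section 2 fixes the logics and recalls some standard facts. Section 3 constructs $\theta_N$. Section 4 proves the main theorem and its consequences. Section 5 compares the results with earlier work. Two proofs are given in the appendices.

## 2 BI and Related Logics - Preliminaries

A formula is *multiplicative* if it is built from variables by $I,*,\multimap$. We write $F\le F'$ when the sequent $F\vdash F'$ is derivable in the logic under discussion. Powers and the symbol $\prod$ refer to $*$, and the empty product is $I$. We put $[l]=\{1,\dots,l\}$, so $[0]=\emptyset$.

**Definition 1 (Base logics).** We use the following standard descriptions of derivability.

- In MILL, $\le$ is the least preorder on multiplicative formulas for which $*$ is associative, commutative and monotone with unit $I$, and $F*H\le F'$ is equivalent to $F\le H\multimap F'$.
- $\mathrm{MILL}_c$ adds contraction, $F\le F*F$. $\mathrm{MILL}_w$ adds weakening, $F\le I$. $\mathrm{MILL}_{cw}$ adds both.
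- BI has the laws of MILL and those of Heyting algebras. This is derivability in the sequent calculus LBI [21].
- $\mathrm R^+$ has the laws of $\mathrm{MILL}_c$ and those of distributive lattices. It is positive relevant logic with fusion $*$ and unit $I$.
- ILL is propositional intuitionistic linear logic with additives and $!$. We write its additives as $\wedge,\vee$.

A *theorem* of BI is a formula $F$ with $\top\le F$. In the other logics it is a formula $F$ with $I\le F$.

**Definition 2 (Extensions).** Let $\mathsf B$ be BI, $\mathrm R^+$ or ILL. An *extension* of $\mathsf B$ is a set $L$ of formulas, possibly in a larger propositional language, that contains the theorems of $\mathsf B$ and is closed under substitution and modus ponens. Modus ponens refers to $\supset$ for BI, and to $\multimap$ otherwise.

A multiplicative formula $\theta$ is a *multiplicative theorem* of $L$ if $(I\supset\theta)\in L$ in the case of BI, and if $\theta\in L$ otherwise. We call $L$ *conservative over* MILL, or over one of its three variants, if its multiplicative theorems are exactly the theorems of that logic. An extension of BI is conservative over IL if its members in the language of IL are exactly the theorems of IL.

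A *BI-algebra* is a Heyting algebra with a commutative residuated monoid on the same order. The formulas that always take the value $\top$ in a given class of BI-algebras form an extension of BI. The following construction is standard and is verified directly.

**Lemma 1 (Down-sets).** Let $P$ be a commutative monoid with a preorder $\preceq$ compatible with multiplication. Its down-sets, ordered by inclusion, form a BI-algebra $\mathcal D(P)$ with
$$I={\downarrow}1,\qquad U*V={\downarrow}(UV),\qquad U\multimap V=\{x: xU\subseteq V\}.$$
We have ${\downarrow}a*{\downarrow}b={\downarrow}(ab)$ and ${\downarrow}a\multimap{\downarrow}b=\{x:xa\preceq b\}$. Thus $a\mapsto{\downarrow}a$ preserves any residuals that exist in $P$. If $x\preceq xx$ for all $x$, then $\mathcal D(P)$ satisfies contraction. If $x\preceq1$ for all $x$, then it satisfies weakening.

Let $\mathit{Acc}$ and $\mathit{Rej}$ be the sets of deterministic Turing machines that halt on the blank tape in the accepting state and in the rejecting state, respectively. A *separator* is a set that contains $\mathit{Acc}$ and is disjoint from $\mathit{Rej}$.

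**Lemma 2 (Separators; see [3, 22]).** No separator is decidable, and every recursively enumerable separator is many-one complete for $\Sigma^0_1$. For any set $X$ the following are equivalent:

- $X$ computes a separator;
- $X$ computes a complete consistent extension of Peano arithmetic;
- $X$ computes a member of every nonempty $\Pi^0_1$ class of subsets of $\mathbb N$.

## 3 $\theta_N$: A Sequence of Multiplicative Non-Theorems

### 3.1 Nets

**Definition 3 (Nets).** A *net* consists of finitely many *places*, which are propositional variables, and finitely many *transitions* $t:m\to m'$. Here $m$ and $m'$ are *markings*, that is, finite multisets of places.

A *state* is a finite multiset of places and transitions. We write multiset union by juxtaposition. A *firing* of $t:m\to m'$ changes a state $t\,m\,x$ into $m'x$. A *duplication* adds one more copy of a place or transition that is already present.

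A firing uses up the transition fired. We read a marking as the product of its places, a transition as the formula $m\multimap m'$, and a state as the product of its members. The next lemma is a form of the known correspondence between Petri nets and linear logic [4].

**Lemma 3.** Let $x$ be a state and $f$ a marking.

1. $x\le f$ holds in MILL if and only if firings lead from $x$ to $f$.
2. If $x\le f$ holds in $\mathrm{MILL}_c$, then firings and duplications lead from $x$ to $f$.

*Proof.* Firings are sound because $(m\multimap m')*m\le m'$.

For the other claims, let $P$ be the monoid of states, with $y\preceq y'$ when the permitted steps lead from $y$ to $y'$. If duplications are permitted, then $y\preceq yy$, so $\mathcal D(P)$ satisfies contraction. Give each place $p$ the value ${\downarrow}p$. By Lemma 1, a marking $m$ has the value ${\downarrow}m$. A transition $t:m\to m'$ belongs to the value of $m\multimap m'$, since $tm\preceq m'$. So every state belongs to its own value, and $x\le f$ gives $x\in{\downarrow}f$. ∎

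### 3.2 The formulas

Fix $N\ge1$. In what follows $c\in\{1,2\}$, $k\in[N]$ and $0\le l\le N$. Our net has the places $\kappa$, $p_{c,l}$, $d_{c,k}$ and $s_{c,k}$. Let $\Lambda$ be the marking with one copy of $\kappa$, of each $p_{c,l}$ and of each $d_{c,k}$. The transitions are
$$
\begin{aligned}
\mathit{move}_{c,k}&:\ p_{c,k-1}\to p_{c,k}\,d_{c,k},\\
\mathit{eat}_{c,k}&:\ \kappa\,s_{c,k}\,d_{c,k}\to\kappa\,s_{c,k},\\
\mathit{lo}_{c,k}&:\ s_{c,k}\to\Lambda,\\
\mathit{hi}_{c,l,k}&:\ p_{c,l}\,d_{c,k}\to p_{c,l}\,d_{c,k}\,\Lambda\qquad(l<k).
\end{aligned}
$$
We call the $\mathit{lo}$ and $\mathit{hi}$ transitions *tests*, and let $\tau$ be their number. Let $Z$ be the state with one copy of each $s_{c,k}$ and of each test. Let $f=p_{1,N}\,p_{2,N}\,\Lambda^\tau$.

**Definition 4 (The formula $\theta_N$).** Put
$$
R_{c,k}=d_{c,k}*\mathit{eat}_{c,k},\qquad
Y_{c,l}=p_{c,l}*\prod_{k>l}(\mathit{move}_{c,k}*\mathit{eat}_{c,k}),
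$$
$$
\Theta_N=Z\multimap f,\qquad \theta_N=(Y_{1,0}*Y_{2,0})\multimap\Theta_N .
$$

One may think of $Y_{c,l}$ as a head at position $l$ of tape $c$, and of $R_{c,k}$ as a receipt for its $k$-th step. A head at position $l$ should have issued exactly the receipts with indices in $[l]$. A $\mathit{lo}$ test detects a missing receipt, and a $\mathit{hi}$ test detects a premature one. As soon as one test has fired, $\Lambda$ allows all the remaining tests to be used up. This is why $\Theta_N$ acts as a disjunction of faults.

**Proposition 1 (Steps and faults).** The following hold in MILL.

1. $Y_{c,k-1}\le R_{c,k}*Y_{c,k}$.
2. Let $g_1,g_2$ be finite multisets over $[N]$, and let $0\le l_1,l_2\le N$. Suppose that, for some $c$, the set of elements of $g_c$ is different from $[l_c]$. Then
$$\prod_{c=1,2}\Big(Y_{c,l_c}*\prod_{k\in g_c}R_{c,k}\Big)\le\Theta_N .$$

*Proof.* For 1, fire $\mathit{move}_{c,k}$.

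For 2, add $Z$ to the state on the left. We must reach $f$ by firings. Take $c$ as in the hypothesis. If some $k\in g_c$ exceeds $l_c$, fire $\mathit{hi}_{c,l_c,k}$. Otherwise some $k\le l_c$ is missing from $g_c$. Then the state contains no $\mathit{eat}_{c,k}$, and we fire $\mathit{lo}_{c,k}$. In both cases we now have a copy of $\Lambda$.

Next fire all $\mathit{move}$ transitions of both tapes, in increasing order. This produces $p_{1,N}$ and $p_{2,N}$. Not counting $\Lambda$, each $d$-place now occurs exactly as often as the corresponding $\mathit{eat}$ transition. We can fire all of these transitions, since $\kappa$ is present and no $s$-place that they need has been removed.

Finally fire the remaining tests. Each remaining $\mathit{lo}$ test still has its $s$-place, and $\Lambda$ enables every $\mathit{hi}$ test. The result is $f$. ∎

**Proposition 2 (Unprovability).** $\theta_N$ is not a theorem of $\mathrm{MILL}_c$.

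*Proof.* Suppose it is. By Lemma 3, firings and duplications lead from the state $Y_{1,0}\,Y_{2,0}\,Z$ to $f$.

Give each $p$-place weight $1$, each test weight $2N+2$, and everything else weight $0$. Since $\Lambda$ has weight $2N+2$, firings preserve the total weight. The initial state and $f$ both have weight $2+\tau(2N+2)$. Hence no $p$-place and no test is ever duplicated, and each test fires exactly once.

The place $s_{c,k}$ occurs once at the start and does not occur in $f$. Its number of copies falls only at the single firing of $\mathit{lo}_{c,k}$. So it is never duplicated either.

Consider the first test to fire. Before it, $\kappa$ is absent, so every $\mathit{eat}_{c,k}$ is still present.

- Suppose the test is $\mathit{lo}_{c,k}$. Afterwards $s_{c,k}$ is absent for ever. So $\mathit{eat}_{c,k}$ can never be used up, and $f$ is not reached.
- Suppose the test is $\mathit{hi}_{c,l,k}$, with $l<k$. Until then, each state contains exactly one $p$-place of tape $c$, and its index never decreases. The first copy of $d_{c,k}$ can only come from $\mathit{move}_{c,k}$, which brings that index to $k$. So $p_{c,l}$ and $d_{c,k}$ are not both present, and the test is not enabled.

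Both cases are impossible. ∎

## 4 Main Properties of $\theta_N$

We first express reasoning from hypotheses by a single formula. We then attach hypotheses and a goal to each machine. For an accepting machine, the goal follows from the hypotheses. For a rejecting machine, a substitution makes the hypotheses derivable and makes the goal entail $\theta_N$.

### 4.1 Absorption of hypotheses

Let $\mathsf B$ be BI, $\mathrm R^+$ or ILL. Let $\Phi$ be a finite set of formal inequalities $F\le F'$, called *hypotheses*, and let $G$ be a formula, called the *goal*. Put
$$E=I\wedge\bigwedge_{(F\le F')\in\Phi}(F\multimap F').$$
Write $F\sqsubseteq F'$ if $E^n*F\le F'$ in $\mathsf B$ for some $n$. This is the relation used in the local deduction theorem for commutative substructural logics [8].

The relation $\sqsubseteq$ is transitive and contains $\le$ and $\Phi$. Since $E\le I$, the exponent $n$ can always be increased. It follows that $\wedge$, $\vee$ and $*$ are monotone for $\sqsubseteq$. Also, $F*H\sqsubseteq F'$ implies $F\sqsubseteq H\multimap F'$.

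**Lemma 4 (Absorption).** Define
$$
\varphi=\begin{cases}
\big(I\wedge((E\multimap G)\supset G)\big)\supset G&\text{for BI},\\
E\multimap G&\text{for }\mathrm R^+,\\
{!E}\multimap G&\text{for ILL}.
\end{cases}
$$

1. If $I\sqsubseteq G$, then $\varphi$ is a theorem of $\mathsf B$.
2. Suppose that a substitution $\sigma$ makes every hypothesis derivable in $\mathsf B$, and that $\sigma G\le\theta$ for a multiplicative $\theta$. Then $\theta$ is a multiplicative theorem of every extension of $\mathsf B$ that contains $\varphi$.

*Proof.* For 1, let $E^n\le G$. In $\mathrm R^+$ we have $E\le E^n$, and in ILL we have ${!E}\le E^n$. This settles those two cases.

In BI put $W=I\wedge((E\multimap G)\supset G)$. We show $W*E^m\le G$ by downward induction on $m\le n$. For $m=n$ it follows from $W\le I$. If it holds for $m+1$, then $W*E^m\le E\multimap G$. Since $E\le I$, we also have
$$W*E^m\le W\le(E\multimap G)\supset G.$$
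Hence $W*E^m\le G$. The case $m=0$ gives $\top\le\varphi$.

For 2, we have $I\le\sigma E$, and in ILL also $I\le{!\sigma E}$. In $\mathrm R^+$ and ILL this gives $\sigma\varphi\le\sigma G\le\theta$. In BI it makes $(\sigma E\multimap\sigma G)\supset\sigma G$ a theorem, so $\sigma\varphi\le I\supset\theta$. Now apply closure under substitution and modus ponens. ∎

The induction for BI uses a structural contraction of the kind found in [1, Observation 1]. As a bunch, $W*E^m$ has the form $W,(I;\Delta),\dots,(I;\Delta)$, which is called an *essence* of $W$ there. Each step duplicates this whole bunch in order to reach the implication inside $W$.

### 4.2 Encoding of machines

Let $\Sigma$ be a finite alphabet with distinct letters $\triangleright$ and $\sharp$. A *tape* is a word $w[0]\,w[1]\cdots$ that starts with $\triangleright$ and has no two equal adjacent letters. It is either infinite without $\sharp$, or finite with $\sharp$ at its last position only.

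**Definition 5 (Checkers).** A *checker* has a finite set of control states. Each of them, $q$, carries two letters $\lambda_1(q)$ and $\lambda_2(q)$. There is an initial control state $q_0$ with both letters $\triangleright$, a set of final control states, and a set of *moves* $q\to_c q'$ with $c\in\{1,2\}$. Every move satisfies
$$\lambda_c(q')\ne\lambda_c(q),\qquad \lambda_{3-c}(q')=\lambda_{3-c}(q).$$

Let $w_1,w_2$ be tapes or nonempty prefixes of tapes. A *configuration* is a pair $(q,\mathbf i)$, where $\mathbf i=(i_1,i_2)$ and $w_c[i_c]=\lambda_c(q)$ for both $c$. A move $q\to_c q'$ leads from $(q,\mathbf i)$ to $(q',\mathbf i+\mathbf e_c)$ whenever the latter is a configuration. Here $\mathbf e_c$ is the $c$-th unit vector. The checker *catches* $(w_1,w_2)$ if a configuration with a final control state is reachable from $(q_0,\mathbf 0)$.

A checker is thus a nondeterministic two-tape one-way automaton. The next lemma adapts the classical undecidability of universality for such automata [5].

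**Lemma 5.** From a Turing machine $M$ one can compute an alphabet and a checker with the following properties. If $M$ accepts, every pair of tapes is caught. If $M$ rejects, there is a finite tape $w$ such that $(w,w)$ is not caught.

*Proof.* The checker looks for an acceptance, or for evidence that the two tapes do not both carry the computation of $M$. See Appendix A. ∎

For the rest of this subsection, $\mathsf B$ is BI or $\mathrm R^+$.

**Definition 6 (Hypotheses of a machine).** Take the checker of $M$. Use its control states as variables, together with new variables $r_c$ and $y_{c,a}$ for $c\in\{1,2\}$ and $a\in\Sigma$. Abbreviate $y_{1,\lambda_1(q)}*y_{2,\lambda_2(q)}$ by $y(q)$. The set $\Phi_M$ consists of the following hypotheses.

- (H1) $y_{c,a}\le r_c*\bigvee_{b\ne a}y_{c,b}$, for each $c$ and each $a\ne\sharp$.
- (H2) $r_c*(q'\wedge y(q'))\le q$, for each move $q\to_c q'$.
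- (H3) $y(q)\le q$, for each final $q$.

The goal is $G_M=y(q_0)\multimap q_0$.

**Proposition 3 (Accepting machines).** If $M$ accepts, then $I\sqsubseteq G_M$.

*Proof.* For nonempty finite words define
$$\langle a\rangle_c=y_{c,a},\qquad \langle av\rangle_c=y_{c,a}\wedge(r_c*\langle v\rangle_c).$$
Let $V_j(a)$ be the set of words that start with $a$, have no two equal adjacent letters, and stop at the first $\sharp$ or at length $j+1$, whichever comes first. We claim that
$$y_{c,a}\sqsubseteq\bigvee_{v\in V_j(a)}\langle v\rangle_c. \tag{1}$$
This is trivial if $j=0$ or $a=\sharp$. Otherwise (H1) and induction on $j$ give
$$y_{c,a}\sqsubseteq y_{c,a}\wedge\Big(r_c*\bigvee_{b\ne a}\ \bigvee_{v\in V_{j-1}(b)}\langle v\rangle_c\Big).$$
Distributing $*$ and $\wedge$ over $\vee$ yields (1).

Every pair of tapes is caught. By König's lemma there is therefore a $j$ such that every pair of words in $V_j(\triangleright)$ is caught. Fix such a pair $(v_1,v_2)$ and a run that catches it. For a configuration $(q,\mathbf i)$ on the run, put
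$$X_{\mathbf i}=\langle v_1[i_1..]\rangle_1*\langle v_2[i_2..]\rangle_2,$$
where $v[i..]$ is the suffix of $v$ from position $i$. Then $X_{\mathbf i}\le y(q)$.

We show $X_{\mathbf i}\sqsubseteq q$ backwards along the run. At its end, this follows from (H3). For a move $q\to_c q'$, the induction hypothesis and (H2) give
$$X_{\mathbf i}\le r_c*X_{\mathbf i+\mathbf e_c}\sqsubseteq r_c*(q'\wedge y(q'))\sqsubseteq q.$$
So $\langle v_1\rangle_1*\langle v_2\rangle_2\sqsubseteq q_0$ for all $v_1,v_2\in V_j(\triangleright)$. By (1), $y(q_0)\sqsubseteq q_0$. ∎

**Proposition 4 (Rejecting machines).** Suppose $M$ rejects. For every sufficiently large $N$, there is a substitution $\sigma$ that makes every hypothesis in $\Phi_M$ derivable and satisfies $\sigma G_M\le\theta_N$.

*Proof.* Let $w=w[0]\cdots w[n]$ be a finite tape such that $(w,w)$ is not caught. Then $n\ge1$ and $w[n]=\sharp$. Take any $N\ge n$, and the formulas of Definition 4 for this $N$. Reachability below refers to the pair $(w,w)$.

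Define $\sigma r_c=\bigvee_{k\in[n]}R_{c,k}$ and
$$
\sigma y_{c,a}=\begin{cases}\bigvee\{Y_{c,l}: w[l]=a\}&\text{if $a$ occurs in $w$},\\ Y_{c,n-1}\wedge Y_{c,n}&\text{otherwise.}\end{cases}
$$
Let $T_{\mathbf i}=\prod_c\prod_{k\in[i_c]}R_{c,k}$. If $q$ occurs in a reachable configuration, put
$$\sigma q=\bigwedge\{T_{\mathbf i}\multimap\Theta_N:(q,\mathbf i)\text{ is reachable}\}.$$
This conjunction is finite. For every other $q$, put
$$\sigma q=\bigvee_{q'}\big((I\vee\sigma r_1\vee\sigma r_2)*\sigma y(q')\big),$$
where $q'$ ranges over all control states.

*The goal.* We have $Y_{1,0}*Y_{2,0}\le\sigma y(q_0)$. Since $T_{\mathbf 0}=I$, we also have $\sigma q_0\le\Theta_N$. Hence $\sigma G_M\le\theta_N$.

*Hypothesis (H1).* Let $a\ne\sharp$. If $w[l]=a$, then $l<n$ and $w[l+1]\ne a$, and Proposition 1 gives $Y_{c,l}\le R_{c,l+1}*Y_{c,l+1}$. If $a$ does not occur in $w$, use $\sigma y_{c,a}\le Y_{c,n-1}\le R_{c,n}*Y_{c,n}$ and $w[n]\ne a$.

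*Hypotheses (H2) and (H3) for unreachable $q$.* These hold by the choice of $\sigma q$. No final control state is reachable, so this covers all of (H3).

*Hypothesis (H2) for reachable $q$.* Let $q\to_c q'$ be a move, and put $b=\lambda_c(q')$. It suffices to show, for every reachable $(q,\mathbf i)$ and every $k\in[n]$, that
$$T_{\mathbf i}*R_{c,k}*(\sigma q'\wedge\sigma y(q'))\le\Theta_N. \tag{2}$$

Suppose first that $k=i_c+1$ and $w[k]=b$. Then $(q',\mathbf i+\mathbf e_c)$ is reachable, so $\sigma q'\le T_{\mathbf i+\mathbf e_c}\multimap\Theta_N$. Since $T_{\mathbf i}*R_{c,k}$ is $T_{\mathbf i+\mathbf e_c}$, we obtain (2).

Otherwise put $S=[i_c]\cup\{k\}$. The equation $S=[l]$ can hold in only two ways. Either $l=i_c$, and then $w[l]=\lambda_c(q)\ne b$. Or $l=k=i_c+1$, and then $w[l]\ne b$ by our case assumption. Therefore
$$\sigma y_{c,b}\le\bigvee\{Y_{c,l}:0\le l\le n,\ [l]\ne S\}.$$
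This also holds if $b$ does not occur in $w$, because one of $[n-1]$ and $[n]$ differs from $S$.

The other letter of $q'$ is $w[i_{3-c}]$, so the other factor of $\sigma y(q')$ is a disjunction of formulas $Y_{3-c,l'}$. Hence the left side of (2) lies below a disjunction of products
$$T_{\mathbf i}*R_{c,k}*Y_{c,l}*Y_{3-c,l'}\qquad\text{with }[l]\ne S.$$
In each product, $S$ is the set of indices of the receipts of tape $c$. By Proposition 1, each product lies below $\Theta_N$. ∎

### 4.3 Undecidability of extensions

**Theorem 1.** None of the multiplicative formulas $\theta_N$ is a theorem of $\mathrm{MILL}_c$. Let $L$ be an extension of BI or of $\mathrm R^+$. If infinitely many $\theta_N$ are not multiplicative theorems of $L$, then some separator is many-one reducible to $L$.

In particular, $L$ is undecidable whenever all its multiplicative theorems are provable in $\mathrm{MILL}_c$.

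*Proof.* The first claim is Proposition 2. Let $\varphi_M$ be the formula that Lemma 4 assigns to $\Phi_M$ and $G_M$. It is computable from $M$.

If $M$ accepts, then $\varphi_M\in L$ by Proposition 3 and Lemma 4. If $M$ rejects and $\varphi_M\in L$, then Proposition 4 and Lemma 4 make $\theta_N$ a multiplicative theorem of $L$ for all large $N$. This contradicts the assumption on $L$. So $\{M:\varphi_M\in L\}$ is a separator, and Lemma 2 applies. ∎

### 4.4 Conservative combinations

**Corollary 1.** Let $\mathsf K$ be one of MILL, $\mathrm{MILL}_c$, $\mathrm{MILL}_w$ and $\mathrm{MILL}_{cw}$. BI has a decidable extension that is conservative over IL and $\mathsf K$ if and only if $\mathsf K$ has weakening.

*Proof.* Theorem 1 excludes MILL and $\mathrm{MILL}_c$. The two positive cases rest on known results.

For $\mathrm{MILL}_{cw}$, take the logic $L_0$ obtained by reading $I,*,\multimap$ as $\top,\wedge,\supset$ in IL.

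For $\mathrm{MILL}_w$, take the logic of BI-algebras with $I=\top$. This finitely axiomatised variety has the finite embeddability property [6], so its logic is decidable. (That result is separate from the decidability claim for BI in [6], which is refuted in [7].) The variety contains all Heyting algebras, with $*$ as $\wedge$. By Lemma 1 it also contains $\mathcal D(P)$, where $P$ is the Lindenbaum algebra of $\mathrm{MILL}_w$. These give conservativity over IL and over $\mathrm{MILL}_w$. ∎

In the rest of this subsection, a *conservative combination* is an extension of BI, in the language of BI, that is conservative over IL and MILL.

**Corollary 2.**

1. A set computes a conservative combination if and only if it computes a complete consistent extension of Peano arithmetic.
2. Every recursively enumerable conservative combination is $\Sigma^0_1$-complete.
3. No maximal conservative combination is recursively enumerable.

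*Proof.* Since IL and MILL are decidable, the conservative combinations form a $\Pi^0_1$ class. It contains BI. Claims 1 and 2 now follow from Theorem 1 and Lemma 2.

For 3, suppose that $L$ is maximal and recursively enumerable. A formula $F$ lies outside $L$ exactly when the extension generated by $L\cup\{F\}$ is not conservative. This is a recursively enumerable condition on $F$. So $L$ is decidable, contrary to Theorem 1. ∎

The next observation shows that conservative combinations need not have the usual models of BI. It also shows that no finite list of formulas could replace the sequence $\theta_N$.

**Observation 1.**

1. Some conservative combination contains $\neg\neg I$, where $\neg F$ is $F\supset\bot$. Every Boolean BI-algebra validating it satisfies $I=\top$.
2. For any finitely many non-theorems of MILL, BI has a decidable extension that is conservative over IL and has none of them as a multiplicative theorem.

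*Proof.* For 1, take the logic of all BI-algebras with $\neg\neg I=\top$. Heyting algebras are among them. So is $\mathcal D(P)$, where $P$ is the Lindenbaum algebra of MILL with a new absorbing least element $0$. Indeed, every nonempty down-set contains $0$, so $\neg I$ is empty. The old residuals are preserved in $P$, and Lemma 1 gives conservativity over MILL.

For 2, each non-theorem of MILL fails in a finite commutative residuated monoid $P$ [20], and hence in the finite BI-algebra $\mathcal D(P)$. Intersect the logics of these finitely many algebras with $L_0$. ∎

### 4.5 Pure implication and linear logic

Proposition 3 uses the distribution of $\wedge$ over $\vee$, which linear logic lacks. A second net removes the need for it, and also removes $*$ and $I$ from the non-theorems. The price is that their unprovability is obtained only in MILL.

**Theorem 2.** There is a computable sequence $\eta_1,\eta_2,\dots$ of formulas built from variables and $\multimap$ alone, none of them a theorem of MILL, with the following property. Every decidable extension of BI or of ILL has all but finitely many $\eta_N$ among its multiplicative theorems.

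*Proof.* We apply Lemma 4 to hypotheses describing a two-counter machine. See Appendix B. ∎

For ILL one cannot replace MILL by $\mathrm{MILL}_c$ in this statement. ILL with unrestricted contraction is decidable [16], and it is conservative over $\mathrm{MILL}_c$ by cut elimination.

## 5 Conclusion

No extension of BI that is conservative over MILL admits an effective terminating proof search, whichever calculus is chosen for it. The same is true of extensions of $\mathrm R^+$ and of ILL that keep their respective multiplicative fragments.

The undecidability of the three base logics is due to Galatos *et al.* [7] for BI, to Urquhart [23] for relevant logic, and to Lincoln *et al.* [17] for linear logic. For Boolean BI see [2, 13, 15], and for a survey see [10].

The earlier results closest to ours are those that cover a whole interval of logics. It is shown in [7] that every class of BI-algebras containing the powerset algebra of $(\mathcal P_{\mathrm{fin}}(\mathbb N),\cup)$ has an undecidable equational theory. Results of similar form for relevant and modal logics appear in [11, 12, 13, 23]. They require the logic to be sound for specified models. Conservativity does not ensure this: the logic of Observation 1(1) is not sound for that powerset algebra. Galatos and St. John [9] prove undecidability for many extensions of the commutative full Lambek calculus by structural rules, using the form of the added rules. Our theorems place no condition on that form. Recursive inseparability has been used in substructural logic before, for example by Kuznetsov [14]. The new step here is the passage from a rejecting computation to a multiplicative non-theorem by substitution.

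Two questions remain. The first is whether the non-commutative version of BI has a decidable extension that is conservative over the Lambek calculus. The second is whether $\mathrm R^+$ has a decidable extension that is conservative over its purely implicational fragment. Theorem 1 does not answer the latter, because $\theta_N$ uses $*$ in the conclusions of transitions.

## Appendix A: Proof of Lemma 5

We use the usual simulation of $M$ by a queue machine. List the configurations of $M$ one after another. Each is followed by a delimiter and is one cell wider on both sides than the previous one. Write a cell carrying the accepting state as $\diamond$, and a cell carrying the rejecting state as $\sharp$. Put $\triangleright$ before every letter, so that adjacent letters differ.

The new content of a cell depends only on three adjacent old cells. So the next configuration is produced by a deterministic finite transducer $\delta$, computable from $M$, that emits at least one letter for each letter read. We complete $\delta$ arbitrarily on other inputs, keeping this property. Let $u$ be the code of the initial configuration. Then
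$$|u\,\delta(v)|>|v|\quad\text{for every finite word }v,$$
so there is a unique infinite word $h$ with $h=u\,\delta(h)$. Up to its first occurrence of $\diamond$ or $\sharp$, the word $h$ is the list just described. Of these two letters, $\diamond$ occurs first if $M$ accepts, and $\sharp$ occurs first if $M$ rejects.

On $(w_1,w_2)$, the checker chooses one of three tasks. It enters a final control state if the task succeeds.

1. Find a position at which $w_1$ and $w_2$ have different letters.
2. Find a position at which $u\,\delta(w_1)$ and $w_2$ have different letters.
3. Find $\diamond$ in $w_1$.

Each task needs only one-way heads and finite memory. For the second, the checker stores the state of $\delta$ and the output not yet compared with $w_2$. It advances the first head only when that output is exhausted. To obtain the form of Definition 5, store the two scanned letters in the control state, and eliminate the steps that move neither head.

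Suppose $M$ rejects, and let $w$ be the prefix of $h$ that ends at the first $\sharp$. Then $w$ is a finite tape without $\diamond$, and both $w$ and $u\,\delta(w)$ are prefixes of $h$. So no task succeeds on $(w,w)$.

Suppose $M$ accepts, and that tasks 1 and 2 fail on a pair of tapes $(w_1,w_2)$. We show by induction that both tapes agree with $h$ up to and including its first $\diamond$. They agree with $h$ at position $0$. Suppose they agree with it on positions $0,\dots,i$, all before the first $\diamond$. Then neither has reached $\sharp$, so both have a position $i+1$. The word $u\,\delta(w_1[0]\cdots w_1[i])$ is a prefix of $h$ of length at least $i+2$. Failure of task 2 gives $w_2[i+1]=h[i+1]$, and failure of task 1 gives $w_1[i+1]=h[i+1]$. Hence $\diamond$ occurs in $w_1$, and task 3 succeeds. ∎

## Appendix B: Proof of Theorem 2

**The formulas.** Fix $N\ge1$. We take a new net, with places $\kappa$ and $s_c,n_c,p_c$ for $c\in\{1,2\}$. Put $\Lambda=\kappa\,p_1^{N+1}p_2^{N+1}$. The transitions are
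$$
\begin{aligned}
\mathit{up}_c&:\ s_c\,n_c\to s_c\,p_c,&\qquad \mathit{lo}_c&:\ s_c\,n_c^2\to n_c^2\,\Lambda,\\
\mathit{down}_c&:\ \kappa\,p_c\to\kappa\,n_c,& \mathit{hi}_c&:\ p_c^{N+1}\to p_c^{N+1}\Lambda,\\
\mathit{idle}_c&:\ \kappa\,s_c\,n_c\to\kappa\,s_c\,n_c.
\end{aligned}
$$
The four $\mathit{lo}$ and $\mathit{hi}$ transitions are the tests. Put
$$Z=\prod_c\big(s_c\,n_c^{N+1}\,\mathit{lo}_c\,\mathit{hi}_c\big),\qquad f=n_1^{N+1}n_2^{N+1}\Lambda^4 .$$

Let $o$ be a new variable. For $t:m\to m'$ put $t^\circ=(m'\multimap o)\multimap(m\multimap o)$. For a state $x$, let $x^\circ$ be its product with each transition $t$ read as $t^\circ$. In MILL we have $t\le t^\circ$. Moreover, $m'*H\le o$ implies $t^\circ*m*H\le o$. By induction on the number of firings:
$$\text{if firings lead from $x$ to a marking $m$, then }x^\circ*(m\multimap o)\le o. \tag{3}$$

Define
$$A_c=\mathit{up}_c^\circ*\mathit{down}_c^\circ,\qquad D_c=\mathit{idle}_c^\circ,\qquad \Xi=\big(Z^\circ*(f\multimap o)\big)\multimap o.$$
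In $(A_1^N*A_2^N)\multimap\Xi$, every maximal product is the antecedent of an implication. Currying therefore gives an equivalent formula built from $\multimap$ alone. This formula is $\eta_N$.

**Derivable inequalities.** The following hold in MILL:

- (a) $I\le D_c$ and $A_c*D_c\le D_c$;
- (b) $A_c^j*D_{3-c}\le\Xi$ for $0\le j<N$;
- (c) $A_c^{N+1}*D_1*D_2\le\Xi$.

For (a), note that $D_c$ has the form $F\multimap F$. Firing $\mathit{up}_c$, $\mathit{down}_c$ and $\mathit{idle}_c$ in turn restores the marking $\kappa\,s_c\,n_c$, so (3) gives the second inequality.

For (b) and (c), by (3) it suffices to reach $f$ from the corresponding transitions together with $Z$. Fire all copies of $\mathit{up}_c$. In case (b) at least two copies of $n_c$ remain, and we fire $\mathit{lo}_c$. In case (c) we fire $\mathit{hi}_c$. Now $\Lambda$ is present. Fire all copies of $\mathit{down}_c$, then the $\mathit{idle}$ transitions present, and then the three remaining tests. The result is $f$.

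**Unprovability.** Suppose $\eta_N$ is a theorem of MILL, and substitute $f$ for $o$. Using $t\le t^\circ$ and $I\le f\multimap f$, we obtain
$$Z*\prod_c(\mathit{up}_c*\mathit{down}_c)^N\le f.$$
By Lemma 3, firings lead from the state on the left to $f$. Consider the first test to fire. Before it, $\kappa$ is absent, so no $\mathit{down}$ transition has fired.

The test is not $\mathit{hi}_c$, since at most $N$ copies of $p_c$ have been produced. If it is $\mathit{lo}_c$, it removes $s_c$ for ever, so all $N$ copies of $\mathit{up}_c$ must have fired already. Then only one $n_c$ remains, whereas $\mathit{lo}_c$ needs two. This is a contradiction.

**The hypotheses.** Let $\mathsf B$ be BI or ILL. Consider deterministic two-counter machines that start in control state $q_0$ with both counters zero, and that have an accepting and a rejecting halting state. They simulate Turing machines [18], so no decidable set separates the accepting ones from the rejecting ones.

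Given such a machine, take its control states and $g,x_c,z_c$ as variables. The goal is $q_0$. The hypotheses are as follows, with zero tests expressed by additive branching as in [17].

- $I\le g$, $\ x_c*g\le g$, $\ I\le z_c$ and $x_{3-c}*z_c\le z_c$.
- $(x_c\multimap q')\wedge g\le q$, if $q$ increments counter $c$ and goes to $q'$.
- $q'\wedge z_c\le q$ and $x_c*(q''\wedge g)\le q$, if $q$ goes to $q'$ when counter $c$ is zero, and otherwise decrements it and goes to $q''$.
- $g\le q$, if $q$ is the accepting state.

**Accepting machines.** Put $X_{\mathbf i}=x_1^{i_1}*x_2^{i_2}$. The first group of hypotheses gives $X_{\mathbf i}\sqsubseteq g$, and $X_{\mathbf i}\sqsubseteq z_c$ when $i_c=0$. Backward induction along the run, using the hypothesis for each step, then gives $X_{\mathbf i}\sqsubseteq q$ for every configuration $(q,\mathbf i)$ on it. Hence $I\sqsubseteq q_0$.

**Rejecting machines.** Let $N\ge1$ be any bound on the counter values in the run. Put $W_{\mathbf i}=A_1^{N-i_1}*A_2^{N-i_2}$, and define
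$$\sigma x_c=A_c,\qquad\sigma z_c=D_{3-c},\qquad\sigma g=D_1*D_2.$$
If the run visits $q$, put
$$\sigma q=\bigwedge\{W_{\mathbf i}\multimap\Xi:(q,\mathbf i)\text{ is on the run}\}.$$
Otherwise put $\sigma q=D_1*D_2$. Then $\sigma q_0\le\eta_N$.

Under $\sigma$, the first group of hypotheses holds by (a). Also by (a), the left side of every other hypothesis lies below $D_1*D_2$. This settles the hypotheses for unvisited $q$, which include the accepting state.

Now let $(q,\mathbf i)$ be on the run, and let $F\le q$ be a hypothesis. We must show $W_{\mathbf i}*\sigma F\le\Xi$.

- Let $F=(x_c\multimap q')\wedge g$. Then $(q',\mathbf i+\mathbf e_c)$ is on the run, and $W_{\mathbf i}$ is $W_{\mathbf i+\mathbf e_c}*A_c$. So $W_{\mathbf i}*\sigma F\le W_{\mathbf i+\mathbf e_c}*\sigma q'\le\Xi$.
- Let $F=q'\wedge z_c$. If $i_c=0$, then $(q',\mathbf i)$ is on the run, and $W_{\mathbf i}*\sigma q'\le\Xi$. If $i_c>0$, then $W_{\mathbf i}*D_{3-c}\le A_c^{N-i_c}*D_{3-c}\le\Xi$ by (a) and (b).
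- Let $F=x_c*(q''\wedge g)$. If $i_c>0$, then $(q'',\mathbf i-\mathbf e_c)$ is on the run, and $W_{\mathbf i}*\sigma F\le W_{\mathbf i-\mathbf e_c}*\sigma q''\le\Xi$. If $i_c=0$, then $W_{\mathbf i}*\sigma F\le A_c^{N+1}*D_1*D_2\le\Xi$ by (a) and (c).

**End of the proof.** Let $L$ be an extension of $\mathsf B$ such that infinitely many $\eta_N$ are not multiplicative theorems of $L$. By Lemma 4, $L$ contains the formula $\varphi$ of every accepting machine and of no rejecting machine. So $L$ is undecidable. ∎
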